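# Completeness of the Hierarchical Gram–Schmidt Dictionary for Dependent Variables: Consequences for Sensitivity Analysis

Claude

*Autonomous unpublished manuscript*

*Abstract:* The generalized Hoeffding decomposition can be estimated by choosing an orthonormal basis for each input, orthogonalizing their tensor products, and running an $\mathbb L_2$-boosting on the resulting dictionary. We ask whether this dictionary can represent every interaction as the number of basis functions grows. For any joint density and any interaction order, we give a necessary and sufficient condition for completeness over all bases with prescribed envelopes. When it fails, arbitrarily small perturbations of the cosine bases can hide almost all of any given interaction. Polynomial bases can fail too. For every Gaussian copula with $0<|\rho|<1$, we construct smooth, moment determinate marginals for which the closure of the polynomials has infinite codimension in the joint $L^2$ space. Petersen's density theorem, which covers every exponent below $2$, is therefore false at the endpoint.

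*Key words and phrases:* completeness, copula, dependent variables, generalized ANOVA decomposition, moment problem, polynomial chaos, sensitivity analysis.

## 1. Introduction

Variance-based sensitivity analysis splits a model into main effects and interactions. For dependent inputs, the splitting is given by the hierarchically orthogonal functional decomposition (HOFD) of Stone (1994), Hooker (2007) and Chastaing, Gamboa and Prieur (2012). To estimate it, Chastaing, Gamboa and Prieur (2015) take an orthonormal basis of each marginal $L^2$ space, keep $L$ nonconstant elements, and orthogonalize the tensor products hierarchically. Champion, Chastaing, Gadat and Prieur (2013) run an $\mathbb L_2$-boosting on the empirical version of this dictionary. They prove consistency when $L$ is fixed, the basis functions are bounded, and the signal lies in the span of the dictionary. They leave open the cases of growing $L$ and of unbounded bases.

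The method presumes that the truncated spaces approach the true interaction spaces as $L$ grows. The same presumption underlies Gram–Schmidt polynomial chaos for dependent inputs (Jakeman et al. (2019)). It is correct under independence, and under the two-sided density bounds of Stone (1994) and Huang (1998). In general, however, the bases are complete for the marginal laws, whereas the error is measured under the joint law.

The closest earlier results concern polynomials; Ernst et al. (2012) explain their role in uncertainty quantification. Petersen (1982) showed that polynomials are dense in $L^r$ of the joint law for all $r<q$ whenever they are dense in $L^q$ of each marginal. Moment determinate marginals thus give density for every $r<2$, which just misses the exponent needed for variances. Marshall (2014) gives further sufficient conditions. Berg and Thill (1991) found determinate laws on $\mathbb R^2$ for which polynomials are not dense in $L^2$. Those laws are singular, and their marginals are indeterminate (Remark 2). For general bases with enough moments, a recent preprint (arXiv:2612.13516) shows that the expectations of the tensor products determine the copula. To our knowledge, no exact criterion for $L^2$ completeness is available, and the endpoint of Petersen's theorem has not been settled.

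We therefore ask: **which dependence structures allow bases chosen one input at a time to represent all the interactions?**

Theorem 1 answers this question exactly, in terms of the envelopes of the bases. It shows that boundedness, used by Champion et al. (2013) to obtain concentration, also guarantees completeness. No pair of unbounded envelopes gives this guarantee for all joint laws. Theorem 2 settles the endpoint of Petersen's theorem in the negative, with a copula prescribed in advance, which may be Gaussian, Student or Clayton.

Section 2 recalls the dictionary and defines completeness. Section 3 states the assumptions and main results. Section 4 applies them to sensitivity indices, classes of bases and usual copulas. Section 5 concludes, and the proofs of the main results are in the Appendix.

## 2. The dictionary of the generalized Hoeffding decomposition

### 2.1 Notation

Let $\mathbf X=(X_1,\dots,X_p)$ have a Lebesgue density, and let $Y=f(\mathbf X)+\varepsilon$ be the response. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(P_{\mathbf X})$, and $\|\cdot\|_q$ for the $L^q$ norm. For $u\subseteq[1:p]$, $H_u$ is the space of square integrable functions of $\mathbf X_u=(X_j)_{j\in u}$.

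Let $F_j$ be the distribution function of $X_j$. The variable $U_j=F_j(X_j)$ is uniform on $(0,1)$, and we identify functions of $X_j$ with functions of $U_j$. The vector $\mathbf U_u$ has a density $c_u$, called the copula density. When $p=2$ we denote it by $c$.

A law on $\mathbb R$ with finite moments of all orders is *determinate* if no other law on $\mathbb R$ has the same moments.

### 2.2 The interaction spaces

The space of pure interactions of $\mathbf X_u$ is
$$
H_u^0=\{h\in H_u:\ \mathbb E[h\mid \mathbf X_{u\setminus j}]=0\ \text{ for all } j\in u\}.
$$
We denote by $\Pi_u$ the orthogonal projection onto $H_u^0$. By induction on $|u|$, the spaces $H_v^0$ with $v\subseteq u$ span a dense subspace of $H_u$.

The HOFD of $f$ is an expansion $f=\sum_u f_u$ with $f_u\in H_u^0$. It exists and is unique under Condition (C.2) of Chastaing et al. (2012), which for $p=2$ reads $c\ge M>0$. For $p=2$, the sensitivity index of the interaction is $S_{12}=\|f_{12}\|^2/V(Y)$. Our theorems do not require (C.2), and we shall see that it does not prevent incompleteness.

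### 2.3 The dictionary and its completeness

A *marginal basis* is an orthonormal basis $(\psi^j_l)_{l\ge0}$ of $H_j$ with $\psi^j_0=1$. Assuming the products are square integrable, put
$$
H_u^L=\operatorname{Span}\Big\{\prod_{j\in u}\psi^j_{l_j}:\ 0\le l_j\le L\Big\}.
$$
The hierarchical Gram–Schmidt procedure produces a basis of $H_u^{L,0}$, the orthogonal complement in $H_u^L$ of the spaces $H_v^L$ with $v\subsetneq u$. Its empirical version uses the empirical inner product. In both versions, all atoms attached to $u$ belong to $H_u^L$.

**Definition 1.** Let $N_u$ be the orthogonal complement of $\bigcup_L H_u^L$ in $H_u$. The dictionary is *complete at order $d$* if $N_u=\{0\}$ whenever $|u|\le d$.

This is exactly the property that the procedure needs. The projection of $f_u\in H_u^0$ onto $H_u^L$ is orthogonal to each $H_v^L$ with $v\subsetneq u$, so it belongs to $H_u^{L,0}$. Completeness at order $d$ is therefore equivalent to
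$$
\operatorname{dist}(f_u,H_u^{L,0})\xrightarrow[L\to\infty]{}0\qquad\text{for all } f_u\in H_u^0,\ |u|\le d .
$$

## 3. Completeness of the dictionary

### 3.1 Assumptions

**Envelope Assumption $(\mathbf H_\omega)$.** We are given functions $\omega_j=\omega_j(X_j)\ge1$ such that $\omega_u:=\prod_{j\in u}\omega_j$ is square integrable whenever $|u|\le d$.

A marginal basis is *dominated* if $|\psi_l^j|\le C_l\,\omega_j$ for some constants $C_l$. The choice $\omega_j=1$ gives the boundedness assumption $(\mathbf H^1_{\mathbf b})$ of Champion et al. (2013), for every fixed $L$ and $p$.

**Remark 1.** Any bases whose products of order at most $d$ are square integrable have such envelopes. Let $K_l\ge1$ be the largest norm of these products with all indices at most $l$, and take $\omega_j=\sum_{l\ge0}2^{-l}K_l^{-1}|\psi_l^j|$.

**Pivot Assumption $(\mathbf H_{\mathrm{piv}})$.** Call $i\in u$ a *pivot* of $u$ if
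$$
\mathbb E\big[\omega_{u\setminus i}^2\mid X_i\big]\ \text{ is essentially bounded.}
$$
The assumption is that every $u$ with $2\le|u|\le d$ has a pivot.

**Tail Assumption $(\mathbf H_{\mathrm{tail}})$.** Here $p=2$. For every $\eta>0$ there is $A\ge1$ such that each of the two inequalities
$$
c\ge t^{\eta-1}\ \text{ a.e. on } [t^A,2t^A]\times[t,2t],
\qquad
c\ge t^{\eta-1}\ \text{ a.e. on } [t,2t]\times[t^A,2t^A]
$$
holds along some sequence $t\to0$.

Informally, a sufficiently extreme value of either input can make the other one extreme. Since $A$ may exceed $1$, tail dependence in the usual sense is not required.

### 3.2 Main results

The first result is the criterion for completeness.

**Theorem 1.** *Assume $(\mathbf H_\omega)$.*

*(i) The dictionary is complete at order $d$ for every choice of dominated marginal bases if and only if $(\mathbf H_{\mathrm{piv}})$ holds.*

*(ii) Suppose that $u$ has no pivot, where $2\le|u|\le d$. Let $(e^j_l)_{l\ge0}$, $j\in u$, be marginal bases of bounded functions. Let $g_0\in H_u^0$ and $\epsilon>0$. There are dominated marginal bases satisfying*
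$$
\sum_{l}\|\psi_l^j-e_l^j\|^2<\epsilon^2,\qquad j\in u,
$$
*for which $N_u\cap H_u^0$ is infinite dimensional and contains a function $g$ with $\|g-g_0\|<\epsilon$.*

One may always take the cosine bases, $e^j_l=\sqrt2\cos(\pi lU_j)$ for $l\ge1$.

Polynomial bases leave no room for such perturbations, since the marginals fix them. The second result shows that they can be incomplete nevertheless.

**Theorem 2.** *Let $c$ satisfy $(\mathbf H_{\mathrm{tail}})$. There is a pair $(X_1,X_2)$ with copula density $c$ such that:*

*(i) each marginal is supported by a half-line, has a positive $C^\infty$ density in its interior, has finite moments of all orders, and is determinate. In particular, its orthonormal polynomials form a marginal basis;*

*(ii) an infinite dimensional subspace of $H^0_{12}$ is orthogonal to every polynomial in $(X_1,X_2)$.*

*The marginals may be chosen to agree with uniform laws outside tails of arbitrarily small probability.*

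The following complement, a variation on Petersen's result, delimits the phenomenon.

**Proposition 1.** *Let $p=2$ and let both marginals be determinate. Polynomials are dense in $H_{12}$ in each of the following cases:*

*(i) $c(s_1,s_2)\le C\{s_1(1-s_1)\}^{\eta-1}$ for some $C,\eta>0$;*

*(ii) polynomials are dense in $L^q(P_{X_2})$ for some $q>2$.*

**Remark 2.** The rotation invariant examples of Berg and Thill (1991) cannot have determinate marginals. Otherwise every linear form of $\mathbf X$ would be determinate. A function $g$ orthogonal to the polynomials would then have zero conditional mean given each linear form, and the Fourier transform of $g\,dP_{\mathbf X}$ would vanish.

*Sketch of the proofs.* A pivot lets us replace the basis of one variable by arbitrary bounded functions, and the variables are removed one at a time. This is close to Petersen's argument.

Without a pivot, a perturbation that is small in $H_i$ can have a very large product with the other envelopes. Rapid oscillation turns this product into an almost pure interaction. It then cancels the correlation of $g$ with the new atoms at negligible cost. We iterate by the classical gliding hump method.

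For Theorem 2, we add a sequence of blocks in the joint tail. Each block cancels more mixed moments of $g$, and makes one marginal nearly discrete at the new scale, which forces determinacy in the limit. The two inputs exchange roles at every step. Such an alternation of scales is familiar from Mandelbrojt's (1940) decomposition of smooth functions into two quasi-analytic ones. The key estimate is (6.4). Since the correction is a pure interaction, it only meets monomials containing both variables, and this saves a power of the larger scale.

## 4. Applications

### 4.1 Components and sensitivity indices

**Corollary 1.** *Assume $(\mathbf H_\omega)$, suppose that $u$ has no pivot, with $2\le|u|\le d$, and let $f$ be any model admitting an HOFD. For each $\epsilon>0$ there are dominated marginal bases such that*
$$
\|\hat f_u-f_u\|^2\ge\|f_u\|^2-\epsilon^2\qquad\text{for all } L \text{ and all } \hat f_u\in H_u^L .
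$$
*If $p=2$, let $f^L_{12}$ be the projection of $f$ onto $H^{L,0}_{12}$, and put $S^L_{12}=\|f^L_{12}\|^2/V(Y)$. Then $\limsup_L S_{12}^L\le\epsilon^2/V(Y)$, whatever the value of $S_{12}$.*

*Proof.* Apply Theorem 1(ii) with $g_0=f_u$. The projection of $f_u$ onto $H_u^L$ equals that of $f_u-g$, so its norm is less than $\epsilon$. This gives the first claim. For the second, the distance from $f_\emptyset+f_1+f_2$ to $H_1^L+H_2^L$ tends to zero. Hence so does its projection onto $H_{12}^{L,0}$. ∎

The first bound holds for every sample, truncation level and number of iterations. It applies to the $\mathbb L_2$-boosting, the Lasso and any other fit on the dictionary. It does not contradict Champion et al. (2013), whose bases are bounded and whose signal lies in their span.

In Theorem 2, take $Y=g$ for a nonzero $g$ in the subspace of (ii). Then $S_{12}=1$, while all polynomial chaos coefficients of $Y$ vanish.

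### 4.2 Classes of bases

If at most one envelope is unbounded, every set has a pivot, so completeness holds for every joint density. Part (i) below shows that this cannot be improved. Part (ii) gives the exact price of replacing boundedness by a moment condition.

**Corollary 2.** *Let $p=d=2$.*

*(i) Fix the marginals, two unbounded envelopes $\omega_j\in H_j$, and $0<M<1$. There is a copula density $c\ge M$ for which $(\mathbf H_\omega)$ holds and some dominated bases give an incomplete dictionary.*

*(ii) Fix the joint law and $4\le q<\infty$. The dictionary is complete for all marginal bases contained in $L^q$ if and only if*
$$
\min\Big\{\operatorname*{ess\,sup}_{s}\|c(s,\cdot)\|_{q/(q-2)},\ \operatorname*{ess\,sup}_{s}\|c(\cdot,s)\|_{q/(q-2)}\Big\}<\infty .
$$

*Proof.* (i) For $j=1,2$, choose disjoint sets $B^j_m\subset(0,1)$, $m\ge1$, of positive measure, on which $m\le\omega_j\le K_m<\infty$. Shrink them so that $|B^1_m|=|B^2_m|=b_m$, with $0<b_m\le 2^{-m-1}K_m^{-4}$. Let $B_0^j$ be the remaining set, and $b_0$ its measure. Put
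$$
c=M+(1-M)\sum_{m\ge0}b_m^{-1}\mathbf 1_{B^1_m\times B^2_m}.
$$
This is a copula density, and $\omega_1\omega_2$ is square integrable. On $B_m^1$ we have $\mathbb E[\omega_2^2\mid X_1]\ge(1-M)m^2$, and the symmetric bound holds on $B_m^2$. There is no pivot, and Theorem 1 applies.

(ii) Every basis in $L^q$ has an envelope in $L^q$, namely $\sum_l2^{-l}|\psi^j_l|/\|\psi^j_l\|_q$. By Theorem 1, the stated completeness holds exactly when one of the two conditional expectation operators maps all of $L^{q/2}$ into $L^\infty$. By the closed graph theorem, such an operator is bounded. By duality, its norm is the corresponding essential supremum. ∎

### 4.3 Usual copulas

**Bounded densities.** If $c$ is bounded, as for the Frank and Morgenstern copulas, convergence in $L^2(P_{X_1}\otimes P_{X_2})$ implies convergence in $H_{12}$. All marginal bases then give a complete dictionary.

**Gaussian inputs.** Let $\mathbf X$ be a nondegenerate Gaussian vector, $d\ge2$ and $J\subseteq[1:p]$. Take $\omega_j=1$ outside $J$. For $j\in J$, let $\omega_j(x)\to\infty$ as $|x|\to\infty$, with at most polynomial growth. Then $(\mathbf H_{\mathrm{piv}})$ holds if and only if the $X_j$, $j\in J$, are independent.

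Indeed, under independence any element of $u\cap J$ is a pivot, and any element of $u$ is one if $u\cap J$ is empty. For a correlated pair in $J$, both conditional expectations tend to infinity. Thus the smallest correlation is enough to lose completeness, even with envelopes growing like $\log\log|x|$.

**Gaussian copula.** Let $0<\rho<1$, $a=\Phi^{-1}(s_1)$ and $b=\Phi^{-1}(s_2)$. Then
$$
\log c(s_1,s_2)=\frac{b^2}{2}-\frac{(b-\rho a)^2}{2(1-\rho^2)}-\frac12\log(1-\rho^2).
$$
Take $A=\rho^{-2}$ and $\ell=\log(1/t)$. Uniformly on $[t^A,2t^A]\times[t,2t]$, we have $a\sim-\sqrt{2A\ell}$ and $b\sim-\sqrt{2\ell}$, so $\log c\sim\ell$. By symmetry, $(\mathbf H_{\mathrm{tail}})$ holds. Changing the sign of one input extends Theorem 2 to $-1<\rho<0$.

**Clayton and Student copulas.** For $\theta>0$, the Clayton density
$$
(1+\theta)(s_1s_2)^{-1-\theta}(s_1^{-\theta}+s_2^{-\theta}-1)^{-2-1/\theta}
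$$
is of order $1/t$ on $[t,2t]^2$. For the Student law with $\nu$ degrees of freedom, the joint and marginal densities at these quantiles have orders $t^{1+2/\nu}$ and $t^{1+1/\nu}$. Its copula density is again of order $1/t$. Both families satisfy $(\mathbf H_{\mathrm{tail}})$ with $A=1$.

**Mixtures with independence.** If $c$ satisfies $(\mathbf H_{\mathrm{tail}})$, so does $M+(1-M)c$ for $0<M<1$. Theorem 2 thus applies under (C.2), with $M$ arbitrarily close to $1$.

**Sharpness of the tail exponent.** Fix $0<\eta<1$. For $m\ge1$, let $I_m=(2^{-m},2^{1-m})$, and put $\phi=1-2^{-m\eta}$ on $I_m$. The copula density
$$
c=\sum_m2^{m(1-\eta)}\mathbf 1_{I_m\times I_m}+\frac{\phi\otimes\phi}{\int\phi}
$$
satisfies the inequalities of $(\mathbf H_{\mathrm{tail}})$ for this $\eta$. It also satisfies Proposition 1(i). Hence no fixed $\eta>0$ suffices in Theorem 2.

**The experiments of Champion et al. (2013).** Their dictionaries are complete at order two. The Legendre and Fourier bases are bounded. The inputs of their tank model have exponential moments, so polynomials are dense in every marginal $L^q$ with $q<\infty$ (Berg and Christensen (1981)), and Proposition 1(ii) applies.

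## 5. Conclusions and Perspectives

Completeness of the marginal bases does not imply completeness of the dictionary. The pivot condition is the exact additional requirement for a given system of envelopes. An extension of the boosting theory to unbounded bases and growing $L$ must therefore secure completeness as well as concentration. Bounded functions of the $U_j$ always do so.

Two limits of the present work remain. For polynomials, the exponent in $(\mathbf H_{\mathrm{tail}})$ is sharp, but Theorem 2 and Proposition 1 do not classify all copulas. Moreover, the marginals in Theorem 2 are built for the purpose, and we do not know whether the same failure can occur with regularly decaying marginal densities.

## 6. Appendix

### 6.1 Notation and reminder

We use three classical facts.

**(F1)** Let $(e_l)$ be orthonormal and $\sum_l\|v_l-e_l\|^2\le\eta^2<1$. By Cauchy–Schwarz,
$$
\Big\|\sum_l a_lv_l\Big\|\ge(1-\eta)\Big(\sum_l a_l^2\Big)^{1/2},
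$$
so the $v_l$ are linearly independent. If $(e_l)$ is complete, so is $(v_l)$. Indeed, a unit vector $h$ orthogonal to all $v_l$ would satisfy $1=\sum_l\langle h,e_l-v_l\rangle^2\le\eta^2$. This is the Paley–Wiener stability argument.

**(F2)** Let $r_k(s)=(-1)^{\lfloor2^ks\rfloor}$ be the Rademacher functions. Let $W$ be a nonempty product of distinct variables $r_k(U_j)$. For each integrable $G(\mathbf X)$, we have $\mathbb E[GW]\to0$ as the largest index $k$ in $W$ tends to infinity. To see this, approximate $Gc_{[1:p]}$ in $L^1$ by dyadic step functions.

**(F3)** Let $\mu$ be a law on $\mathbb R$ with finite moments of all orders. If $\mu$ is determinate, polynomials are dense in $L^2(\mu)$, by M. Riesz's theorem. If $\mu$ is indeterminate, its orthonormal polynomials satisfy $\sum_l\psi_l(0)^2<\infty$. In that case $|Q(0)|\le C\|Q\|_{L^2(\mu)}$ for all polynomials $Q$. See Akhiezer (1965, Chapters 1 and 2).

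### 6.2 An oscillation lemma

The first lemma says that a function oscillating in all its variables is almost a pure interaction, whatever the joint density.

**Lemma 1.** *Let $G\in H_u$ and $W_{\mathbf k}=\prod_{j\in u}r_{k_j}(U_j)$. Then $\operatorname{dist}(GW_{\mathbf k},H_u^0)\to0$ as $\min_jk_j\to\infty$.*

*Proof.* Consider the functions $\mathbf 1_B/c_u$, where $B\subseteq\{c_u\ge\eta\}$ and $\eta>0$. They span a dense subspace of $H_u$, because a function orthogonal to them has zero Lebesgue integral on every such $B$. Multiplication by $W_{\mathbf k}$ is an isometry, so it suffices to treat $G=\mathbf 1_B/c_u$.

Let $\theta_j$ flip the $k_j$-th binary digit of the coordinate $s_j$. These commuting involutions preserve Lebesgue measure and generate a group $\Gamma$ with $2^{|u|}$ elements. Put $B_{\mathbf k}=\bigcap_{\theta\in\Gamma}\theta B$.

Each $\theta\in\Gamma$ tends uniformly to the identity. Approximating $\mathbf 1_B$ in $L^1$ by continuous functions therefore gives $|B\setminus B_{\mathbf k}|\to0$.

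The function $\mathbf 1_{B_{\mathbf k}}W_{\mathbf k}$ changes sign under each $\theta_j$, so its integral in each variable $s_j$ vanishes. Hence $T=\mathbf 1_{B_{\mathbf k}}W_{\mathbf k}/c_u$ belongs to $H_u^0$. Finally,
$$
\|GW_{\mathbf k}-T\|^2=\int_{B\setminus B_{\mathbf k}}\frac{d\mathbf s}{c_u(\mathbf s)}\le\frac{|B\setminus B_{\mathbf k}|}{\eta}\longrightarrow0.\qquad∎
$$

With $G=1$, the lemma and (F2) give a weakly null sequence in $H_u^0$ whose norms tend to $1$. Thus $H_u^0$ is infinite dimensional for $u\ne\emptyset$.

### 6.3 Proof of Theorem 1

**Sufficiency of $(\mathbf H_{\mathrm{piv}})$.** We prove the following by induction on $|u|\le d$: if $g\in L^2(P_{\mathbf X})$ is orthogonal to all $H_u^L$, then $\mathbb E[g\mid\mathbf X_u]=0$. For $|u|\le1$, this follows from the completeness of the marginal bases.

Let $i$ be a pivot of $u$, and let $h=\prod_{j\in u\setminus i}\psi^j_{l_j}$. By the conditional Cauchy–Schwarz inequality,
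$$
\mathbb E[gh\mid X_i]^2\le \mathbb E[g^2\mid X_i]\ \mathbb E[h^2\mid X_i]\le C\,\mathbb E[g^2\mid X_i].
$$
So $\mathbb E[gh\mid X_i]$ belongs to $H_i$. It is orthogonal to every $\psi^i_l$, hence zero.

Consequently, for each bounded $b(X_i)$, the function $gb$ is orthogonal to all $H^L_{u\setminus i}$. The induction hypothesis gives $\mathbb E[gb\mid\mathbf X_{u\setminus i}]=0$. Since $b$ is arbitrary, $\mathbb E[g\mid\mathbf X_u]=0$.

**Necessity.** It is enough to prove (ii). Fix a set $u$ without a pivot. Let $E_j$ be the Banach space of functions $v(X_j)$ with $\|v\|_{E_j}:=\|v/\omega_j\|_\infty<\infty$.

A *configuration* $\mathbf v$ consists of integers $L_j\ge0$ and functions $v^j_1,\dots,v^j_{L_j}\in E_j$, for $j\in u$. For $\mathbf l\in\prod_{j\in u}[1:L_j]$, put $v_{\mathbf l}=\prod_jv^j_{l_j}$, and define
$$
N(\mathbf v)=\{g\in H_u^0:\ \langle g,v_{\mathbf l}\rangle=0\ \text{ for all }\mathbf l\}.
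$$
Call $\mathbf v$ *free* if the $\Pi_uv_{\mathbf l}$ are linearly independent. If some $L_j$ is zero, there are no products, so $\mathbf v$ is free and $N(\mathbf v)=H_u^0$.

**Lemma 2.** *Let $\mathbf v$ be free and $\mathcal G\subset N(\mathbf v)$ be finite. Let $i\in u$, $a\in E_i$ and $\delta>0$. There is a free configuration $\tilde{\mathbf v}$, with one more function in coordinate $i$, such that:*

*(a) each old function moves by at most $\delta$ in its space $E_j$;*

*(b) the new function is within $\delta$ of $a$ in $H_i$;*

*(c) $\operatorname{dist}(g,N(\tilde{\mathbf v}))<\delta$ for every $g\in\mathcal G$.*

*Proof.* Set $v^i_{L_i+1}=a$. Call a multi-index $\mathbf l$ *new* if $l_i=L_i+1$, and *old* otherwise. If there are no new multi-indices, this extension already works. Otherwise, choose $K$ so large that
$$
\sum_{\mathbf l\text{ new}}|\langle g,v_{\mathbf l}\rangle|<\delta^{|u|+1}K\qquad\text{for all } g\in\mathcal G. \tag{6.1}
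$$
Since $i$ is not a pivot, the event $B=\{\mathbb E[\omega_{u\setminus i}^2\mid X_i]\ge K^2\}$ has positive probability. Put
$$
z=\mathbf 1_B/\sqrt{P(B)},\qquad Z=z\,\omega_{u\setminus i}.
$$
Then $z$ is a bounded function of $X_i$, $\|z\|=1$ and $K\le\|Z\|<\infty$.

For an integer $k$, keep the old functions of coordinate $i$ and set
$$
\tilde v^i_{L_i+1}=a+\delta z\,r_k(U_i),\qquad
\tilde v^j_l=v^j_l+\delta\,\omega_j\,r_{k+l}(U_j)\quad(j\ne i).
$$
Properties (a) and (b) hold for every $k$. As $k\to\infty$, each product $\tilde v_{\mathbf m}$ stays bounded in $H_u$ and converges weakly to $v_{\mathbf m}$, by (F2).

We now define test vectors in $H_u^0$. For old $\mathbf l$, freeness provides $T_{\mathbf l}\in H_u^0$, independent of $k$, with $\langle T_{\mathbf l},v_{\mathbf m}\rangle=\mathbf 1_{\mathbf l=\mathbf m}$ for all old $\mathbf m$. For new $\mathbf l$, put
$$
T_{\mathbf l}=\frac{\Pi_u(ZW_{\mathbf l})}{\delta^{|u|}\|Z\|^2},\qquad
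W_{\mathbf l}=r_k(U_i)\prod_{j\in u\setminus i}r_{k+l_j}(U_j).
$$
These vectors satisfy $\|T_{\mathbf l}\|\le\delta^{-|u|}K^{-1}$.

We claim that $\langle T_{\mathbf l},\tilde v_{\mathbf m}\rangle\to\mathbf 1_{\mathbf l=\mathbf m}$ for new $\mathbf l$ and all $\mathbf m$. By Lemma 1, the projection $\Pi_u$ may be omitted in the limit. Expand the product $\tilde v_{\mathbf m}$. By (F2), a term contributes only if its Rademacher factors cancel $W_{\mathbf l}$ exactly. This requires $\mathbf m=\mathbf l$ and the choice of the perturbation in every coordinate. That term is $\delta^{|u|}ZW_{\mathbf l}$, which proves the claim.

The matrix $(\langle T_{\mathbf l},\tilde v_{\mathbf m}\rangle)$ therefore converges to a block triangular matrix whose diagonal blocks are identities. For large $k$ it is invertible, so $\tilde{\mathbf v}$ is free. For $g\in\mathcal G$, there are then unique coefficients $\alpha_{\mathbf l}$ with
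$$
g-\sum_{\mathbf l}\alpha_{\mathbf l}T_{\mathbf l}\in N(\tilde{\mathbf v}).
$$
They converge to the solution of the limiting system. The old equations of that system give $\alpha_{\mathbf l}=\langle g,v_{\mathbf l}\rangle=0$ for old $\mathbf l$. The new equations then give $\alpha_{\mathbf l}=\langle g,v_{\mathbf l}\rangle$ for new $\mathbf l$. By (6.1),
$$
\limsup_{k\to\infty}\Big\|\sum_{\mathbf l}\alpha_{\mathbf l}T_{\mathbf l}\Big\|
\le\delta^{-|u|}K^{-1}\sum_{\mathbf l\text{ new}}|\langle g,v_{\mathbf l}\rangle|<\delta .
$$
This proves (c). ∎

*Iteration.* Start from the empty configuration and the list $\mathcal G=(g_0)$. Fix a small $\delta_0>0$, and let $i$ run cyclically through $u$. At step $m\ge1$, proceed as follows.

1. Apply Lemma 2 with $a=e^i_{L_i+1}$ and $\delta=2^{-m}\delta_0$.
2. Replace each vector of the list by an element of $N(\tilde{\mathbf v})$ within distance $\delta$ of it.
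3. Append a unit vector $h_m\in N(\tilde{\mathbf v})$ orthogonal to the original vectors $h_1,\dots,h_{m-1}$.

The last choice is possible because $N(\tilde{\mathbf v})$ has finite codimension in $H_u^0$.

After its creation, each function of the configuration converges in its space $E_j$. Denote the limit again by $v_l^j$. Since it is created at a step $m\ge l$,
$$
\|v_l^j-e_l^j\|\le2^{1-l}\delta_0\|\omega_j\|. \tag{6.2}
$$
The products converge in $H_u$, because $\omega_u\in H_u$.

Each entry of the list also converges in $H_u^0$. The limits $g,\bar h_1,\bar h_2,\dots$ satisfy $\|g-g_0\|\le\delta_0$ and $\|\bar h_m-h_m\|\le2^{-m}\delta_0$. For small $\delta_0$, the $\bar h_m$ are linearly independent by (F1).

All these limits are orthogonal to every $v_{\mathbf l}$ with positive indices. Put $v^j_0=1$. Orthogonality to the products with a zero index holds for every element of $H_u^0$.

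*Orthonormalization.* Fix $j$ and drop it from the notation. By (6.2), we may choose $\delta_0<\epsilon$ so that $\sum_l\|v_l-e_l\|^2\le\eta^2$, where $\eta<\min(1/2,\epsilon/6)$. By (F1), Gram–Schmidt turns $(v_l)_{l\ge0}$ into a marginal basis $(\psi_l)$ with the same linear span. This basis is dominated, and $g,\bar h_1,\bar h_2,\dots$ belong to $N_u$.

It remains to compare $\psi_l$ with $e_l$. Let $P_l$ be the orthogonal projection onto $\operatorname{Span}\{v_m:m<l\}$. By (F1),
$$
\|P_le_l\|^2\le4\sum_{m<l}\langle e_l,v_m\rangle^2=4\sum_{m<l}\langle e_l,v_m-e_m\rangle^2 .
$$
Hence $\sum_l\|P_le_l\|^2\le4\eta^2$. Normalizing a vector at most doubles its distance to a unit vector, so
$$
\|\psi_l-e_l\|\le2\|(I-P_l)v_l-e_l\|\le2\|v_l-e_l\|+2\|P_le_l\|.
$$
Therefore $\sum_l\|\psi_l-e_l\|^2\le36\eta^2<\epsilon^2$. ∎

### 6.4 Proof of Theorem 2

Let $(U_1,U_2)$ have density $c$. We shall take $X_1=-x(U_1)$ and $X_2=-y(U_2)$, with $x$ and $y$ strictly decreasing. Neither the copula nor the space $H^0_{12}$ depends on this choice. We write $x^ay^b$ for $x(U_1)^ay(U_2)^b$.

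Let $\mathcal Q$ be the set of bounded $C^\infty$ functions on $(0,1]$ with negative derivative and value $1$ at $1$. Let $\mathcal K$ be the space of $g\in H_{12}^0$ that vanish on $\{\min(s_1,s_2)<\tau\}$ for some $\tau>0$. Put
$$
\mathcal K_k(x,y)=\{g\in\mathcal K:\ \langle g,x^ay^b\rangle=0\ \text{ for } 0\le a,b\le k\}.
$$
The conditions with $a=0$ or $b=0$ are automatic.

Take one rectangle from $(\mathbf H_{\mathrm{tail}})$, and bounded functions $\chi,\chi'$ with zero integrals, supported by its two sides. Then $\chi(s_1)\chi'(s_2)/c(s_1,s_2)$ belongs to $\mathcal K$. Thus $\mathcal K$ and all the spaces $\mathcal K_k(x,y)$ are infinite dimensional.

For an integer $D'\ge1$, let $A(D')$ be an exponent given by $(\mathbf H_{\mathrm{tail}})$ for $\eta=1/(4D')$. The next lemma is one step of the construction.

**Lemma 3.** *Let $k\ge1$, $\nu\ge0$ and $D'\ge1$ be integers such that*
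$$
k\ge4A(D')\,D'(\nu+1), \tag{6.3}
$$
*and put $D=k+\nu+1$. Let $x,y\in\mathcal Q$, and let $\mathcal G\subset\mathcal K_k(x,y)$ be finite. For all integers $k'>k$ and $\nu'\ge0$, and all $\delta\in(0,1)$, there are $\tilde x,\tilde y\in\mathcal Q$ such that:*

*(a) $\tilde x=x$ and $\tilde y=y$ on $[\delta,1]$, with $\|\tilde x-x\|_{2D}<\delta$ and $\|\tilde y-y\|_{2D'}<\delta$;*

*(b) $\operatorname{dist}(g,\mathcal K_{k'}(\tilde x,\tilde y))<\delta$ for every $g\in\mathcal G$;*

*(c) some polynomial $Q$ of degree $k'+\nu'+1$ satisfies*
$$
Q(0)=1,\qquad \|Q(\tilde y)\|<2\,(1-1/\sup y)^{\nu'} .
$$
*The same holds with the roles of the two coordinates exchanged.*

*Proof.* Write $A=A(D')$ and $\eta=1/(4D')$. Let $t\to0$ along a sequence for which $c\ge t^{\eta-1}$ on $[t^A,2t^A]\times[t,2t]$. Constants $C$ may depend on all the data of the lemma, but not on $t$. Put
$$
R=t^{-A/(2D+2)},\qquad R'=t^{-\eta}.
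$$
By (6.3), $R'\ge R$. We take $t$ so small that $R>\max(\sup x,\sup y)$, that $2t<\delta$, and that every $g\in\mathcal G$ vanishes on $\{\min(s_1,s_2)\le2t\}$.

*Step 1: step functions.* Divide $[t^A,2t^A]$ into equal intervals $I_0,\dots,I_{k'}$, numbered from right to left. Divide $[t,2t]$ likewise into $J_0,\dots,J_{k'}$. Define
$$
x^*=\begin{cases}x&\text{on }(2t^A,1],\\ (i+1)R&\text{on }I_i,\\ (k'+1)R&\text{on }(0,t^A),\end{cases}
\qquad
y^*=\begin{cases}y&\text{on }(2t,1],\\ (j+1)R'&\text{on }J_j,\\ (k'+1)R'&\text{on }(0,t).\end{cases}
$$
Both functions are nonincreasing. Moreover,
$$
\|x^*-x\|_{2D}^{2D}\le Ct^AR^{2D}=Ct^{A/(D+1)},\qquad
\|y^*-y\|_{2D'}^{2D'}\le Ct\,(R')^{2D'}=Ct^{1/2}.
$$
So (a) holds for $(x^*,y^*)$ when $t$ is small.

*Step 2: cancelling the mixed moments.* For $1\le i,j\le k'$, put
$$
w_{ij}(s_1,s_2)=\frac{(\mathbf 1_{I_i}-\mathbf 1_{I_0})(s_1)\ (\mathbf 1_{J_j}-\mathbf 1_{J_0})(s_2)}{|I_0|\,|J_0|\ c(s_1,s_2)} .
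$$
These functions belong to $\mathcal K$, and
$$
\|w_{ij}\|^2\le \frac{4\,t^{1-\eta}}{|I_0|\,|J_0|}\le Ct^{-A-\eta}.
$$
For $1\le a,b\le k'$,
$$
\langle w_{ij},(x^*)^a(y^*)^b\rangle=R^a(R')^b\,V_{ai}V_{bj},\qquad V_{ai}=(i+1)^a-1 .
$$
The $k'\times k'$ matrix $V$ does not depend on $t$. It is invertible, since a polynomial $\sum_{a=1}^{k'}\lambda_a(z^a-1)$ that vanishes at $1,\dots,k'+1$ is zero.

Let $g\in\mathcal G$. Because of its support, $\langle g,(x^*)^a(y^*)^b\rangle$ equals $m_{ab}:=\langle g,x^ay^b\rangle$, which does not depend on $t$. Hence $g-\sum\alpha_{ij}w_{ij}$ belongs to $\mathcal K_{k'}(x^*,y^*)$ exactly when
$$
\sum_{i,j}V_{ai}V_{bj}\,\alpha_{ij}=R^{-a}(R')^{-b}m_{ab},\qquad1\le a,b\le k'.
$$
This system has a unique solution.

If $m_{ab}\ne0$, then $a,b\ge1$ and $\max(a,b)\ge k+1$, so $a+b-1\ge k+1$. Since $R'\ge R\ge1$, it follows that $R^{-a}(R')^{-b}\le R^{-(k+1)}(R')^{-1}$. Therefore
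$$
\Big\|\sum_{i,j}\alpha_{ij}w_{ij}\Big\|^2\le C\,R^{-2(k+1)}(R')^{-2}\,t^{-A-\eta}
=C\,t^{\,\eta-A(\nu+1)/(D+1)} . \tag{6.4}
$$
The exponent is positive, because (6.3) gives $D+1>A(\nu+1)/\eta$. So (b) holds for $(x^*,y^*)$ when $t$ is small. We now fix $t$.

*Step 3: the polynomial.* Let $B=\sup y>1$ and
$$
Q(z)=\Big(1-\frac zB\Big)^{\nu'}\ \prod_{j=1}^{k'+1}\Big(1-\frac z{jR'}\Big).
$$
On $(0,2t]$, we have $Q(y^*)=0$. On $(2t,1]$, we have $1\le y^*\le B<R'$, so $|Q(y^*)|\le(1-1/B)^{\nu'}$. Thus (c) holds for $y^*$.

*Step 4: smoothing.* Choose smooth functions $0<\zeta_N\le1$ that equal $1$ on $[2t^A,1]$ and tend to $0$ on $(0,2t^A)$. The functions
$$
s\mapsto1-\int_s^1\zeta_N(\sigma)x'(\sigma)\,d\sigma
$$
belong to $\mathcal Q$ and converge to $\bar x=\min(x,x(2t^A))$.

The difference $x^*-\bar x$ is a nonincreasing step function. Add smooth, nonincreasing, uniformly bounded approximations of it that vanish on $[2t^A,1]$. We obtain $x_N\in\mathcal Q$, equal to $x$ on $[2t^A,1]$, with $x_N\to x^*$ boundedly and almost everywhere. Construct $y_N$ in the same way.

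The strict inequalities in (a) and (c) persist for large $N$, by dominated convergence. For (b), the moments $\langle g,x_N^ay_N^b\rangle$ still equal $m_{ab}$. The matrix $(\langle w_{ij},x_N^ay_N^b\rangle)$ converges to the invertible matrix of Step 2. The corrections therefore converge to those bounded in (6.4), and (b) persists as well.

Exchanging the coordinates uses the other inequality of $(\mathbf H_{\mathrm{tail}})$. ∎

*Iteration.* Start with $x_0(s)=y_0(s)=2-s$, an empty list $\mathcal G$, $D_{-1}=1$ and $\nu_0=0$. Once $\nu_m$ is known, set
$$
k_m=\lceil4A(D_{m-1})D_{m-1}(\nu_m+1)\rceil,\qquad D_m=k_m+\nu_m+1 .
$$
Both sequences increase to infinity.

Suppose that $m\ge0$ is even, and that we have $x_m,y_m\in\mathcal Q$ and a finite list $\mathcal G\subset\mathcal K_{k_m}(x_m,y_m)$. Choose $\nu_{m+1}$ such that
$$
2(1-1/\sup y_m)^{\nu_{m+1}}\le2^{-m-1}.
$$
This choice involves only $y_m$, so it can be made before $k_{m+1}$ is defined. Apply Lemma 3 with
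$$
(k,\nu,D',k',\nu')=(k_m,\nu_m,D_{m-1},k_{m+1},\nu_{m+1})
$$
and a tolerance $\delta_m\le2^{-m-2}$ specified below. We obtain $x_{m+1}$, $y_{m+1}$ and a polynomial $Q_{m+1}$ of degree $D_{m+1}$, with $Q_{m+1}(0)=1$ and $\|Q_{m+1}(y_{m+1})\|<2^{-m-1}$. For odd $m$, do the same with the coordinates exchanged.

After each step, update the list as in the proof of Theorem 1. Move each entry by less than $\delta_m$ into $\mathcal K_{k_{m+1}}(x_{m+1},y_{m+1})$. Then append a unit vector $h_{m+1}$ of this space, orthogonal to the original $h_1,\dots,h_m$.

We choose the tolerances so as to maintain, for $1\le j\le m$,
$$
\|Q_j(x_m)\|<2^{-j}\quad(j\text{ even}),\qquad
\|Q_j(y_m)\|<2^{-j}\quad(j\text{ odd}). \tag{6.5}
$$
To see that this is possible, let $m$ be even. The existing polynomials attached to $x$ have degree at most $D_m$, and those attached to $y$ have degree at most $D_{m-1}$. Lemma 3(a) controls the changes of $x$ and $y$ in $L^{2D_m}$ and $L^{2D_{m-1}}$, respectively. A polynomial of degree at most $D$ defines a continuous map from $L^{2D}$ to $L^2$. Hence a small enough $\delta_m$ preserves the finitely many strict inequalities (6.5). The odd case is symmetric.

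*Passage to the limit.* The sequences $x_m$ and $y_m$ converge in every $L^q$ with $q<\infty$. They are also eventually constant on each interval $[\tau,1]$. Their limits $x$ and $y$ therefore have finite moments of all orders, and are smooth with negative derivatives on $(0,1]$. They equal $2-s$ for $s\ge\sup_m\delta_m$, and this supremum can be made arbitrarily small.

By (6.5), $\|Q_j(x)\|\le2^{-j}$ for even $j$, and $\|Q_j(y)\|\le2^{-j}$ for odd $j$. Since $Q_j(0)=1$, (F3) shows that both marginals are determinate, and that their orthonormal polynomials are marginal bases.

The entries of the list converge to vectors $\bar h_m\in H_{12}^0$ with $\|\bar h_m-h_m\|\le2^{-m-1}$. By (F1), these vectors are linearly independent. Since $k_m\to\infty$ and $x_m^ay_m^b\to x^ay^b$ in $H_{12}$, they are orthogonal to every monomial $x^ay^b$. This proves (ii).

Finally, $x$ and $y$ are unbounded. Otherwise one polynomial basis would consist of bounded functions, and Theorem 1 with Remark 1 would contradict (ii). Thus $X_1=-x(U_1)$ and $X_2=-y(U_2)$ have positive smooth densities on $(-\infty,-1)$, which completes (i). ∎

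### 6.5 Proof of Proposition 1

Let $g\in H_{12}$ be orthogonal to all polynomials, and put $\phi_l=\mathbb E[gX_1^l\mid X_2]$. Each $\phi_l$ annihilates the polynomials in $X_2$.

In case (i), the function $\{s(1-s)\}^{\eta-1}$ belongs to $L^r(0,1)$ for some $r>1$. By Hölder's inequality, $\mathbb E[X_1^{2l}\mid X_2]$ is bounded. Hence $\phi_l\in H_2$, and (F3) gives $\phi_l=0$.

In case (ii), Hölder's inequality gives $\phi_l\in L^{q/(q-1)}$, because $q/(q-1)<2$. Density in $L^q$ again gives $\phi_l=0$.

In both cases, for every bounded $b$, the function $\mathbb E[g\,b(X_2)\mid X_1]\in H_1$ is orthogonal to the polynomials in $X_1$. It vanishes by (F3), and therefore $g=0$. ∎
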